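\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,stmaryrd}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{{\llbracket N \rrbracket}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bXbar}{\boldsymbol{\bar X}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[A primal proof for rank-one tensor completion]
{A short primal proof that semidefinite programming solves
exact and noisy rank-one tensor completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Cifuentes and Li proved that two semidefinite programs recover a rank-one
tensor, exactly from exact entries and stably from noisy ones, whenever the
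observation mask satisfies a combinatorial condition called SR-propagation.
Their proofs rest on a recursively built sum-of-squares certificate. We prove
both theorems, under the same hypotheses, without duality. The exact theorem
takes a few lines, because every feasible point of the relaxation already
contains the true tensor in its first column. A quantitative form of this
fact gives the noisy theorem, with explicit constants and without the square
root in the original error bound.
\end{abstract}

\maketitle

\section{Introduction}

Tensor completion asks for the missing entries of a multiway array of low
rank. In its most basic case, a rank-one tensor
$T\in\RR^{n_1\times\dots\times n_d}$ is observed, exactly or with noise, on a
set $\Omega$ of positions called the mask.

Cifuentes and Li \cite{CL} introduced two semidefinite programs (SDPs) for
this problem, recalled below as \eqref{eq:E} and \eqref{eq:N}, and a
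deterministic condition on the mask, SR-propagation. Their main theorems say
that under this condition the first program is tight \cite[Thm.~3]{CL} and
the second is stable \cite[Thm.~6]{CL}. They derive both from a dual solution
of corank one, whose construction is the hard part of the argument.

We show that no dual solution is needed. The constraints of \eqref{eq:E}
determine the tensor before anything is minimized, and the objective only has
to remove a positive semidefinite (PSD) remainder.

\subsection*{Contributions}
First, we prove the exact theorem (Theorem~\ref{thm:exact}) from the fact
that a PSD matrix with a zero diagonal entry vanishes on the corresponding
row. This replaces the dual program and the five lemmas of
\cite[\S4.3, \S4.4, \S A.3]{CL}.

Second, we prove the noisy theorem (Theorem~\ref{thm:noisy}) from the
quantitative version of that fact, $M_{ij}^2\le M_{ii}M_{jj}$ for
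$M\succeq0$. The proof consists of one telescoping estimate and one
comparison of objective values. It replaces the certificate, the two lemmas
that perturb it, and the spectral analysis in
\cite[\S5.2, \S A.6, \S A.7]{CL}. Our bound holds for every noise vector and
every penalty parameter.

Both proofs are self-contained. The secondary results of \cite{CL}, on random
masks and reweighted objectives, are not treated here.

\subsection*{Related works}
The closest work is \cite{CL}, to which the relaxations, the propagation
condition and the two theorems are due. Our numbering and comparisons refer
to its first version. A revised version keeps the sum-of-squares framework
for the exact theorem, and its introduction reports the error
$O(\|\epsilon\|_2)$ in place of $O(\sqrt{\|\epsilon\|_\infty})$, where
$\epsilon$ is the noise. Theorem~\ref{thm:noisy} gives this linear rate as
well. We do not claim the rate as new, and we have not compared our argument
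with the revised proof of it.

The method of building a sum-of-squares certificate along propagation paths
comes from Cosse and Demanet \cite{CD}, who used it to prove exact and
Lipschitz-stable recovery of rank-one matrices by a larger relaxation. Azuma,
Kim and Yamashita \cite{AKY1,AKY2} analyze other relaxations of the matrix
problem, also through dual solutions. Different algorithms for noisy rank-one
tensors, with different hypotheses, appear in \cite{NTZ,ZDN}.

Two of our ingredients are standard elsewhere. In semidefinite relaxations of
quadratic programs, a linear equation and its square are known to imply the
products of that equation with all the variables; see, e.g., Burer
\cite{Burer}. This is the first step in our proof of
Theorem~\ref{thm:exact}. Comparing a penalized objective at the minimizer and
at the truth, as we do for Theorem~\ref{thm:noisy}, is the ``basic
inequality'' of the theory of the Lasso \cite[Ch.~6]{BvdG}.

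\subsection*{Notation}
We mostly follow \cite{CL}. Write $[m]=\{1,\dots,m\}$,
$\NN=[n_1]\times\dots\times[n_d]$ and $N=n_1\cdots n_d$. Vectors in $\RR^N$
and matrices in $\Sym^N$, the space of real symmetric $N\times N$ matrices,
are indexed by tuples $\alpha,\beta,\gamma\in\NN$. The restriction of
$h\in\RR^N$ to $\Omega\subseteq\NN$ is $h_\Omega$. The Euclidean and
Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

\section{Rank-one tensor completion and SR-propagation}

This section recalls the setting of \cite{CL}. Fix a rank-one tensor, with
entries $T_\alpha=\prod_{k=1}^d u^{(k)}_{\alpha_k}$ for some vectors
$u^{(k)}\in\RR^{n_k}$, and a mask $\Omega\subseteq\NN$.

Four distinct tuples form a \emph{square} $\{\alpha,\beta;\alpha',\gamma\}$
if $\{\alpha_k,\beta_k\}=\{\alpha'_k,\gamma_k\}$ for each $k\in[d]$. Let
$\mathcal A$ be the set of squares. We have
\begin{equation}\label{eq:square}
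  T_\alpha T_\beta=T_{\alpha'}T_\gamma
  \qquad\text{for all }\{\alpha,\beta;\alpha',\gamma\}\in\mathcal A,
\end{equation}
because the two sides are products of the same factors.

Call $\beta\to\gamma$ a \emph{step} if $\{\alpha,\beta;\alpha',\gamma\}$ is a
square for some $\alpha,\alpha'\in\Omega$. The mask satisfies
\emph{SR-propagation} (square restricted propagation) if every tuple in $\NN$
can be reached from $\Omega$ by a sequence of steps. A shortest such sequence
repeats no tuple, so it has at most $N-1$ steps.

\begin{example}[SR holds]
Let $\NN=[2]\times[2]\times[2]$ and $\Omega=\{111,211,121,112\}$. The squares
\begin{gather*}
  \{211,121;111,221\},\qquad \{211,112;111,212\},\\
  \{121,112;111,122\},\qquad \{211,122;111,222\}
\end{gather*}
give the steps $121\to221$, $112\to212$ and $112\to122\to222$, which reach
all four unobserved tuples.
\end{example}

Both relaxations minimize over subsets of
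\[
  \mathcal K:=\left\{
  \bX=\begin{pmatrix}1&x^\top\\ x&X\end{pmatrix}\succeq0\ :\
  X_{\alpha,\beta}=X_{\alpha',\gamma}
  \ \text{ for all }\{\alpha,\beta;\alpha',\gamma\}\in\mathcal A\right\},
\]
where $x\in\RR^N$ and $X\in\Sym^N$. By the Schur complement, $\bX\succeq0$
means $X-xx^\top\succeq0$. The true tensor is represented by
\[
  \bar x:=(T_\beta)_{\beta\in\NN},\qquad
  \bXbar:=\begin{pmatrix}1&\bar x^\top\\ \bar x&\bar x\bar x^\top\end{pmatrix},
\]
and $\bXbar\in\mathcal K$ by \eqref{eq:square}.

\section{SDP relaxation for exact completion}

In this section we prove tightness for exact observations. We state the
relaxation and the theorem first, and then give the proof.

\subsection{Relaxation and main theorem}
Given the values $(T_\alpha)_{\alpha\in\Omega}$, the relaxation of Cifuentes
and Li is
\begin{equation}\label{eq:E}\tag{SDP-E}
  \min_{\bX\in\mathcal K}\ \tr(X)
  \quad\text{s.t.}\quad
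  x_\alpha=T_\alpha,\quad X_{\alpha,\alpha}=T_\alpha^2
  \quad\text{for all }\alpha\in\Omega.
\end{equation}
It is called \emph{tight} if $\bXbar$ is its unique optimal solution.

\begin{theorem}[{\cite[Thm.~3]{CL}}]\label{thm:exact}
If $\Omega$ satisfies SR-propagation and $T_\alpha\ne0$ for all
$\alpha\in\Omega$, then \eqref{eq:E} is tight.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:exact}}

\begin{proof}
Let $\bX$ be feasible and put $S:=X-xx^\top\succeq0$. For $\alpha\in\Omega$
we have $S_{\alpha,\alpha}=T_\alpha^2-T_\alpha^2=0$, so row $\alpha$ of $S$
vanishes. That is,
\begin{equation}\label{eq:row}
  X_{\alpha,\beta}=T_\alpha x_\beta
  \qquad\text{for all }\alpha\in\Omega,\ \beta\in\NN.
\end{equation}
Consider a step $\beta\to\gamma$, with square
$\{\alpha,\beta;\alpha',\gamma\}$ and $\alpha,\alpha'\in\Omega$. If
$x_\beta=T_\beta$, then \eqref{eq:row} and \eqref{eq:square} give
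\[
  T_{\alpha'}x_\gamma=X_{\alpha',\gamma}=X_{\alpha,\beta}
  =T_\alpha T_\beta=T_{\alpha'}T_\gamma,
\]
so $x_\gamma=T_\gamma$. Since $x$ agrees with $\bar x$ on $\Omega$,
SR-propagation yields $x=\bar x$.

Hence $\tr(X)=\|\bar x\|^2+\tr(S)\ge\|\bar x\|^2$, with equality if and only
if $S=0$, that is, $\bX=\bXbar$. As $\bXbar$ is feasible, it is the unique
optimal solution.
\end{proof}

\begin{remark}
The equations \eqref{eq:row} are the higher-order affine constraints of the
Lasserre hierarchy that \cite[\S4.1]{CL} leaves out of \eqref{eq:E}. The
proof shows that they hold anyway. It also shows that the tensor can be read
off from any feasible point, and that $\tr(X)$ may be replaced by $\tr(WX)$
for any positive definite $W$.
\end{remark}

\section{SDP relaxation for noisy completion}

In this section we prove stability by making the preceding argument
quantitative. As before, the statement comes first and the proof second.

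\subsection{Relaxation and main theorem}
The data are now $T^\epsilon_\alpha=T_\alpha+\epsilon_\alpha$ for
$\alpha\in\Omega$. For a penalty parameter $C>0$, the relaxation of Cifuentes
and Li is
\begin{equation}\label{eq:N}\tag{SDP-N}
  \min_{\bX\in\mathcal K}\ F(\bX):=\tr(X)+C\sum_{\alpha\in\Omega}
  \bigl(X_{\alpha,\alpha}-2T^\epsilon_\alpha x_\alpha
  +(T^\epsilon_\alpha)^2\bigr).
\end{equation}
Each summand is at least $(x_\alpha-T^\epsilon_\alpha)^2\ge0$. Thus
$F(\bX)\ge\tr(X)$, the sublevel sets of $F$ in $\mathcal K$ are compact, and
an optimal solution exists.

Under the hypotheses of Theorem~\ref{thm:exact} no entry of $T$ vanishes,
since by \eqref{eq:square} a step leads from a nonzero entry to a nonzero
entry. We may therefore define the positive constants
\[
  \tau:=\|\bar x\|,\qquad
  \mu:=\min_{\beta\in\NN}|T_\beta|,\qquad
  \kappa:=10N\tau^2/\mu^2 .
\]

\begin{theorem}\label{thm:noisy}
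Suppose that $\Omega$ satisfies SR-propagation and $T_\alpha\ne0$ for all
$\alpha\in\Omega$. For all $\epsilon\in\RR^\Omega$ and $C>0$, every optimal
solution $\bX$ of \eqref{eq:N} satisfies
\begin{equation}\label{eq:bound}
  \|\bX-\bXbar\|_F\le
  \Bigl(1+\frac1\tau\Bigr)\frac{(3\kappa\tau+2C\|\epsilon\|)^2}{C}.
\end{equation}
\end{theorem}

Expanding the square and using
$\|\epsilon\|\le\sqrt{|\Omega|}\,\|\epsilon\|_\infty$ shows that the right
side of \eqref{eq:bound} is $O(\delta)$, where
\[
  \delta:=\|\epsilon\|_\infty+\|\epsilon\|_\infty^2C+1/C
\]
and the implied constant depends only on $T$ and $\Omega$. The bound of
\cite[Thm.~6]{CL}, where nonzero observed values are a standing assumption,
is $O(\delta+\sqrt\delta)$. So Theorem~\ref{thm:noisy} implies that theorem.
For $\epsilon\ne0$, either of the choices $C=1/\|\epsilon\|_\infty$ and
$C=1/\|\epsilon\|$ makes the error $O(\|\epsilon\|)$.

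\subsection{Proof of Theorem~\ref{thm:noisy}}
For $\bX\in\mathcal K$, put
\[
  h:=x-\bar x,\qquad M:=X-xx^\top+hh^\top .
\]
Then $M\succeq hh^\top\succeq0$, and expanding $xx^\top$ gives
\begin{equation}\label{eq:expand}
  X=\bar x\bar x^\top+\bar xh^\top+h\bar x^\top+M .
\end{equation}
We measure the error on the mask, and the total error, by
\[
  r:=\Bigl(\sum_{\alpha\in\Omega}M_{\alpha,\alpha}\Bigr)^{1/2},
  \qquad s:=\sqrt{\tr(M)} .
\]
From $h_\beta^2\le M_{\beta,\beta}$ and
$M_{\alpha,\beta}^2\le M_{\alpha,\alpha}M_{\beta,\beta}$ we get
\begin{equation}\label{eq:psd}
  \|h_\Omega\|\le r,\qquad \|h\|\le s,\qquad
  |M_{\alpha,\beta}|\le rs\quad(\alpha\in\Omega,\ \beta\in\NN).
\end{equation}
The proof of Theorem~\ref{thm:exact} showed that $r=0$ forces $h=0$. The next
lemma is a robust counterpart.

\begin{lemma}\label{lem:h}
Under the hypotheses of Theorem~\ref{thm:noisy}, every $\bX\in\mathcal K$
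satisfies
\[
  \|h\|\le\kappa r+\frac{s^2}{4\tau}.
\]
\end{lemma}

\begin{proof}
If $s\ge4\tau$, then $\|h\|\le s\le s^2/(4\tau)$. So assume $s<4\tau$.

Consider a step $\beta\to\gamma$, with square
$\{\alpha,\beta;\alpha',\gamma\}$ and $\alpha,\alpha'\in\Omega$. Substitute
\eqref{eq:expand} into $X_{\alpha,\beta}=X_{\alpha',\gamma}$ and divide by
$T_\alpha T_\beta=T_{\alpha'}T_\gamma$. This gives
\[
  \frac{h_\gamma}{T_\gamma}-\frac{h_\beta}{T_\beta}
  =\frac{h_\alpha}{T_\alpha}-\frac{h_{\alpha'}}{T_{\alpha'}}
  +\frac{M_{\alpha,\beta}-M_{\alpha',\gamma}}{T_\alpha T_\beta}.
\]
By \eqref{eq:psd} and $\mu\le\tau$, the right side has absolute value at most
\[
  \frac{2r}{\mu}+\frac{2rs}{\mu^2}\le\frac{10\tau r}{\mu^2}=:\theta .
\]
So the relative error $|h_\beta/T_\beta|$ grows by at most $\theta$ in each
step, and on $\Omega$ it is at most $r/\mu\le\theta$. Every $\gamma\in\NN$ is
reached from $\Omega$ in at most $N-1$ steps, so
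$|h_\gamma|\le N\theta|T_\gamma|$. Hence $\|h\|\le N\theta\tau=\kappa r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noisy}]
Let $\bX$ be optimal. By \eqref{eq:expand} we have
$\tr(X)=\tau^2+2\bar x^\top h+s^2$, and the summand indexed by $\alpha$ in
\eqref{eq:N} equals
$M_{\alpha,\alpha}-2\epsilon_\alpha h_\alpha+\epsilon_\alpha^2$. Since
$\bXbar\in\mathcal K$ and $F(\bXbar)=\tau^2+C\|\epsilon\|^2$,
\[
  0\ge F(\bX)-F(\bXbar)
  =2\bar x^\top h+s^2+Cr^2-2C\epsilon^\top h_\Omega .
\]
The Cauchy--Schwarz inequality and \eqref{eq:psd} then give
\[
  s^2+Cr^2\le2\tau\|h\|+2C\|\epsilon\|\,r .
\]
Add $\tau\|h\|$ to both sides, and on the right use Lemma~\ref{lem:h} in the
form $3\tau\|h\|\le3\kappa\tau r+\frac34s^2$. Rearranging, and then
maximizing the quadratic in $r$, we obtain
\begin{equation}\label{eq:key}
  \tau\|h\|+\frac{s^2}{4}
  \le(3\kappa\tau+2C\|\epsilon\|)\,r-Cr^2
  \le\frac{(3\kappa\tau+2C\|\epsilon\|)^2}{4C}.
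\end{equation}
Finally, $\|M\|_F\le\tr(M)=s^2$ because $M\succeq0$. So by
\eqref{eq:expand},
\begin{align*}
  \|\bX-\bXbar\|_F
  &\le\sqrt2\,\|h\|+\|X-\bar x\bar x^\top\|_F\\
  &\le(\sqrt2+2\tau)\|h\|+s^2
  \le4\Bigl(1+\frac1\tau\Bigr)\Bigl(\tau\|h\|+\frac{s^2}{4}\Bigr).
\end{align*}
Combining this with \eqref{eq:key} proves \eqref{eq:bound}.
\end{proof}

\end{document}
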